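# The Exact Worst-Case Local Rate of the MH Conjugate Gradient Method with Asymptotically Exact Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fang, Wang, Ding and Sheng proved that their hybrid conjugate gradient method MH drives a subsequence of gradients to zero. We determine how fast this unrestarted method converges. If the objective is $C^2$, the iterates are bounded and their stationary cluster points satisfy a local error bound, then the whole sequence converges. If, in addition, the limit is a local minimizer and the steps are asymptotically exact, the root convergence factor is at most the solution $r\in[0,1)$ of $(1+r)(\mu_2+r)=\kappa(1-r)(\mu_2-r)$. Here $\mu_2>1$ is a parameter of the method and $\kappa$ is the ratio of the extreme positive eigenvalues of the Hessian at the limit. For every $\kappa>1$ this bound is attained and is smaller than the steepest descent factor. We also give an explicit bound for a small fixed line search error. For Hölder continuous Hessians and sufficiently accurate steps, letting $\mu_2$ decrease slowly to $1$ gives the Chebyshev bound $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.**

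***Index Terms*—unconstrained optimization, conjugate gradient method, Wolfe line search, global convergence, sharp convergence rate.**

## I. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard choice for large problems of the form

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $h=\nabla f$. Writing $h_k=h(x_k)$, they iterate

$$x_{k+1}=x_k+\alpha_kt_k,\qquad t_1=-h_1,\qquad t_k=-h_k+\beta_kt_{k-1}\quad(k\ge2). \tag{2}$$

Two classical parameters are those of Fletcher and Reeves (FR) [1] and Dai and Yuan (DY) [2]:

$$\beta_k^{FR}=\frac{\|h_k\|^2}{\|h_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|h_k\|^2}{t_{k-1}^T(h_k-h_{k-1})}.$$

In [3], Fang et al. introduced the hybrid parameter

$$\beta_k^{MH}=\frac{\theta_k\|h_k\|^2}{\max\{t_{k-1}^T(h_k-\mu_2h_{k-1}),\ \|h_{k-1}\|^2+\mu_2|h_k^Tt_{k-1}|\}}, \tag{3}$$

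$$\theta_k=1-\mu_1\max\{\cos\varphi_k\cos\psi_k,\ \cos^2\varphi_k\}.$$

Here $0<\mu_1<1$, $\mu_2>1$, and $\varphi_k,\psi_k$ are the angles that $h_k$ makes with $t_{k-1}$ and $h_{k-1}$. Their steps satisfy the modified weak Wolfe–Powell (MWWP) conditions of [4]:

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kh_k^Tt_k+\alpha_k\min\{-\delta_1h_k^Tt_k,\ \tfrac{\delta}{2}\alpha_k\|t_k\|^2\}, \tag{4}$$

$$h_{k+1}^Tt_k\ge\sigma h_k^Tt_k+\min\{-\delta_1h_k^Tt_k,\ \delta\alpha_k\|t_k\|^2\}, \tag{5}$$

where $0<\delta_1<\delta<\frac12$ and $\delta<\sigma<1$. Their main theorem states that $\liminf\|h_k\|=0$ if $f$ is bounded below and $h$ is Lipschitz continuous. It gives neither convergence of the iterates nor a rate.

For a Hessian with condition number $\kappa$, there are two reference rates. One is the Kantorovich factor $(\kappa-1)/(\kappa+1)$ of steepest descent with exact steps; see [5]. The other is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the linear conjugate gradient method.

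On nonquadratic functions, guarantees that improve on steepest descent usually rely on restarts or on a second method. In [6], Cohen proved $n$-step quadratic convergence for methods restarted every $n$ steps. In [7], Fox et al. obtained accelerated local rates for a restarted method on locally quadratic functions. In [8], Karimi and Vavasis obtained acceleration on convex functions by falling back to accelerated gradient steps.

Less is known without restarts. Crowder and Wolfe [9] and Powell [10] showed that convergence can be merely linear on a quadratic when the first direction is not the negative gradient. Powell [11] observed that the FR method can then be arbitrarily slow. In [12], Das Gupta et al. derived worst-case bounds for the FR and Polak–Ribière–Polyak methods with exact steps on smooth strongly convex functions. These bounds do not improve on steepest descent.

In this paper, for $\kappa\ge1$ and $\mu\ge1$, we let $r(\kappa,\mu)$ be the unique solution $r\in[0,1)$ of

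$$\frac{1+r}{1-r}\cdot\frac{\mu+r}{\mu-r}=\kappa. \tag{6}$$

It equals the Chebyshev factor at $\mu=1$ and increases to the Kantorovich factor as $\mu\to\infty$. We consider bounded runs on $C^2$ functions under a local error bound, and show that they converge. When the limit is a local minimizer, we prove the following.

- With asymptotically exact steps, the worst-case root convergence factor of the unmodified MH method is exactly $r(\kappa,\mu_2)$.
- An explicit bound persists for a fixed relative line search error below $(1-1/\mu_2)/16$.
- If $\mu_2$ decreases slowly to $1$, the Hessian is Hölder continuous and the errors decay fast enough, the Chebyshev bound holds. With $\mu_2$ fixed at $1$, no bound below $1$ holds.

To our knowledge, neither a sharp factor below the Kantorovich factor nor the Chebyshev bound was previously known for an unrestarted method of the form (2), with a Hessian-free formula containing no problem constants, on nonquadratic functions. These rates are asymptotic and need more regularity than [3] assumes. They do not compete with the superlinear rates that restarts give in a fixed dimension.

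Section II states the algorithm and its algebraic properties. Section III proves global convergence and the rate bounds. Section IV proves sharpness and lists some values of the rate.

## II. Algorithm and its properties

We include an exponent $\gamma$ that lets $\mu_2$ vary. **For $\gamma=0$ the algorithm is exactly that of [3].**

**Algorithm MH($\gamma$)**

*Initialization.* Choose $x_1\in R^n$, $\gamma\in[0,1)$ and $\delta,\delta_1,\sigma,\mu_1,\mu_2$ as above. Put
$$c=1-1/\mu_2,\qquad c_k=ck^{-\gamma},\qquad \mu_{2,k}=1/(1-c_k).$$
Set $t_1=-h_1$ and $k=1$.

*Step 1.* Stop if $h_k=0$.

*Step 2.* Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kt_k$ satisfies (4) and (5).

*Step 3.* Compute $\beta_{k+1}$ from (3), with $\mu_{2,k+1}$ in place of $\mu_2$.

*Step 4.* Set $t_{k+1}=-h_{k+1}+\beta_{k+1}t_k$, increase $k$ by one and return to Step 1.

We consider only runs that do not stop, and use the notation

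$$D_k=-h_k^Tt_k,\quad v_k=-\frac{t_k}{D_k},\quad a_k=\alpha_kD_k,\quad \rho_k=\frac{\beta_kD_{k-1}}{D_k},\quad l_k=\frac{h_{k+1}^Tt_k}{h_k^Tt_k}.$$

Thus
$$x_{k+1}=x_k-a_kv_k,\qquad h_k^Tv_k=1,\qquad h_{k+1}^Tv_k=l_k,$$
and in particular $\|v_k\|\ge1/\|h_k\|$. The number $|l_k|$ is the relative line search error that a strong Wolfe condition controls. A step is called *exact* if $l_k=0$.

The first lemma is essentially contained in the proofs of [3].

**Lemma 2.1:** We have $D_k\ge c_k\|h_k\|^2$ for $k\ge1$, and $0<\rho_k\le1-c_k$ for $k\ge2$.

*Proof.* We have $D_1=\|h_1\|^2$. Suppose $D_{k-1}>0$. Write $\mu=\mu_{2,k}$ and $u=h_k^Tt_{k-1}$, and let $E$ be the denominator in (3). Then $E>\mu|u|$, $E-u\ge\mu D_{k-1}$ and $1-\mu_1\le\theta_k\le1$. By (2),
$$D_k=\|h_k\|^2(1-\theta_ku/E)\ge c_k\|h_k\|^2,\qquad \rho_k=\frac{\theta_kD_{k-1}}{E-\theta_ku}. \tag{7}$$
Since $E-\theta_ku\ge\theta_k(E-u)\ge\theta_k\mu D_{k-1}$, we obtain $0<\rho_k\le1/\mu$. ∎

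Conditions (4) and (5) now give

$$f(x_k)-f(x_{k+1})\ge(\delta-\delta_1)a_k,\qquad (h_k-h_{k+1})^Tv_k\ge1-\sigma. \tag{8}$$

Inequality (10) in the next lemma is the Dai–Yuan recursion [2] with the factor $\rho_k^2$ retained.

**Lemma 2.2:** For $k\ge2$,

$$v_k=\frac{h_k}{D_k}+\rho_kv_{k-1},\qquad \frac{\|h_k\|^2}{D_k}=1-\rho_kl_{k-1}, \tag{9}$$

$$\|v_k\|^2\le\rho_k^2\|v_{k-1}\|^2+\frac1{\|h_k\|^2}. \tag{10}$$

If $k\ge3$ and $|l_{k-2}|,|l_{k-1}|\le c_k/16$, then

$$\rho_k=\frac{\theta_k}{\mu_{2,k}-(1-\theta_k)l_{k-1}},\qquad 0\le1-\theta_k\le\mu_1\min\Big\{1,\frac{|l_{k-1}|\,\|h_{k-1}\|}{\|h_k\|}\Big\}. \tag{11}$$

*Proof.* Dividing the direction update in (2) by $-D_k$ gives the first identity in (9). Its inner product with $h_k$ gives the second. Next,
$$\rho_k^2\|v_{k-1}\|^2=\Big\|v_k-\frac{h_k}{D_k}\Big\|^2=\|v_k\|^2-\frac2{D_k}+\frac{\|h_k\|^2}{D_k^2}\ge\|v_k\|^2-\frac1{\|h_k\|^2},$$
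which is (10).

For (11), write $\mu=\mu_{2,k}$ and divide both entries of the maximum in the denominator of (3) by $D_{k-1}$. The first becomes $\mu-l_{k-1}\ge\mu-c_k/16$. By (9), the second is at most $1+(1+\mu)c_k/16$. As $\mu-1=\mu c_k$, the first entry is the larger one, and (7) gives the formula for $\rho_k$. Finally, $1-\theta_k\le\mu_1|\cos\varphi_k|$, where $|\cos\varphi_k|=|l_{k-1}|/(\|h_k\|\|v_{k-1}\|)$ and $\|v_{k-1}\|\ge1/\|h_{k-1}\|$. ∎

## III. Global convergence and rate of the algorithm

We use the following assumptions.

**H 3.1:** The function $f$ is continuously differentiable and bounded below.

**H 3.2:** The function $f$ is $C^2$ and $\{x_k\}$ is bounded. For each stationary cluster point $\bar x$ there is a constant $C$ such that, for all $x$ near $\bar x$,
$$\operatorname{dist}(x,X(\bar x))\le C\|h(x)\|,\qquad X(\bar x)=\{y:\ h(y)=0,\ f(y)=f(\bar x)\}. \tag{12}$$

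The error bound (12) holds whenever $\nabla^2f(\bar x)$ is nonsingular. It also allows non-isolated minimizers; see [13] for its relation to the Polyak–Łojasiewicz inequality.

The first theorem prepares for the rate analysis. Part (i) is the theorem of [3] without its Lipschitz assumption; a different method without that assumption is studied in [14]. Part (ii) uses a standard finite-length argument, as in [15].

**Theorem 3.1:** Let H 3.1 hold and let $\{x_k\}$ be generated by Algorithm MH($\gamma$).

(i) If $\gamma=0$, then $\liminf\|h_k\|=0$.

(ii) If H 3.2 holds, then $x_k$ converges to a stationary point $x^*$, and $\|x_k-x^*\|=O(\exp(-bk^{1-\gamma}))$ for some $b>0$.

*Proof.* By (8), $\sum a_k<\infty$.

(i) Suppose $\inf\|h_k\|>0$. By (10) and $\rho_k\le1-c$, the sequence $v_k$ is bounded. Hence $x_k$ converges and $h_k-h_{k+1}\to0$. This contradicts the second inequality in (8).

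(ii) Put $f^*=\lim f(x_k)$ and $F_k=f(x_k)-f^*>0$. We claim that, for some $p>0$,
$$\|h_k\|^2\ge pF_k\quad\text{for all }k. \tag{13}$$
Otherwise $\|h_k\|^2/F_k\to0$ along a subsequence converging to some $\bar x$. Then $h(\bar x)=0$ and $f(\bar x)=f^*$. Let $y_k$ be a point of $X(\bar x)$ nearest to $x_k$. Along the subsequence, (12) gives
$$F_k=f(x_k)-f(y_k)=O(\|x_k-y_k\|^2)=O(\|h_k\|^2),$$
a contradiction.

Since $F_k$ decreases, (10) and (13) give $F_k\|v_k\|^2\le(1-c_k)F_{k-1}\|v_{k-1}\|^2+1/p$. Since $c_k$ is nonincreasing, induction yields
$$F_k\|v_k\|^2\le\frac1{pc_k}. \tag{14}$$

Let $L_0$ be a Lipschitz constant of $h$ on a ball containing the iterates. By (8), $a_k\ge(1-\sigma)/(L_0\|v_k\|^2)$. Using (8) and (14), we obtain
$$F_{k+1}\le\Big(1-\frac{(\delta-\delta_1)(1-\sigma)p}{L_0}c_k\Big)F_k,\qquad \|x_{k+1}-x_k\|\le\frac{F_k\|v_k\|}{\delta-\delta_1}\le\frac{\sqrt{F_k/(pc_k)}}{\delta-\delta_1}.$$
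Summation shows that $x_k$ converges to a point $x^*$ at the stated rate. If $h(x^*)\ne0$, then (10) gives $\|v_k\|^2=O(k)$, so $\sum a_k=\infty$. Hence $h(x^*)=0$. ∎

For the rate we add one assumption.

**H 3.3:** The limit $x^*$ is a local minimizer. If $\gamma>0$, then $\nabla^2f$ is also Hölder continuous near $x^*$.

Call a sequence *negligible* if it tends to zero (when $\gamma=0$), or if it is $O(k^{-j})$ for every $j$ (when $\gamma>0$). A negligible sequence is $o(c_k)$. It stays negligible after an index shift or multiplication by a fixed power of $1/c_k$. We write $\approx$ for equality up to a negligible sequence.

**Lemma 3.1:** Let H 3.1–H 3.3 hold. Then $H=\nabla^2f(x^*)\neq0$. Let $m$ and $L$ be its smallest and largest positive eigenvalues, let $\Pi$ be the orthogonal projector onto its kernel, and put $A=H+m\Pi$. Then $mI\preceq A\preceq LI$ and
$$\|h_k\|^2\|v_k\|^2=O(1/c_k),\qquad h_k-h_{k+1}=a_k(Av_k+w_k), \tag{15}$$
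where $\|w_k\|/\|v_k\|$ is negligible. So is $\|\Pi v_k\|/\|v_k\|$.

*Proof.* Let $L_1$ be a Lipschitz constant of $h$ near $x^*$. For large $k$, local minimality gives
$$f^*\le f(x_k-h_k/L_1)\le f(x_k)-\|h_k\|^2/(2L_1).$$
Thus $\|h_k\|^2=O(F_k)$, and (14) gives the first part of (15).

Let $y_k$ be a point of $X(x^*)$ nearest to $x_k$, so that $\|y_k-x^*\|\le2\|x_k-x^*\|$. Let $H_k$ and $\tilde H_k$ be the averages of $\nabla^2f$ over the segments $[x_k,x_{k+1}]$ and $[y_k,x_k]$. By Theorem 3.1(ii) and H 3.3, both $\|H_k-H\|$ and $\|\tilde H_k-H\|$ are negligible. We have $\Pi h_k=\Pi(\tilde H_k-H)(x_k-y_k)$, so (12) shows that $\|\Pi h_k\|/\|h_k\|$ is negligible. In particular $\Pi\ne I$, that is, $H\ne0$. The bounds on $A$ follow from $H\succeq0$.

Put $\pi_k=\sqrt{F_k}\,\|\Pi v_k\|$. By Lemma 2.1, (9) and (13),
$$\pi_k\le(1-c_k)\pi_{k-1}+\nu_k,\qquad \nu_k=\frac{\|\Pi h_k\|}{c_k\sqrt p\,\|h_k\|},$$
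and $\nu_k$ is negligible. If $\gamma=0$, it follows that $\pi_k\to0$. If $\gamma>0$, then $\sum\nu_k<\infty$, so $\pi_k$ is bounded and
$$\pi_k\le e^{-kc_k/2}\pi_{\lfloor k/2\rfloor}+\sum_{i>k/2}\nu_i .$$
In both cases $\pi_k$ is negligible. Hence so is $\|\Pi v_k\|/\|v_k\|\le\|\Pi v_k\|\|h_k\|=O(\pi_k)$. Since $h_k-h_{k+1}=a_kH_kv_k$, we may take $w_k=(H_k-H)v_k-m\Pi v_k$. ∎

The next lemma is the main step. It measures the gradients in two norms built from the resolvent of $A$. The quantity $W_k$ in its proof is modelled on the resolvent discriminants used by Moser [16] for integrable systems. Here $W_k$ is not conserved: the damping $\rho_k<1$ forces it to become positive, whatever the earlier history of the run.

**Lemma 3.2:** Let H 3.1–H 3.3 hold, and suppose $\limsup16|l_k|/c_k<\epsilon<1$. Put
$$z_-=\frac m{1+\epsilon},\quad z_+=\frac L{1-\epsilon},\quad \|y\|_\pm=|y^T(A-z_\pm I)^{-1}y|^{1/2},\quad u_k^\pm=\frac{\|h_{k+1}\|_\pm}{\|h_k\|_\pm}.$$
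Then, for all large $k$,

$$\frac{1-u_k^-}{a_k}-\frac{\rho_k}{a_{k-1}}\Big(\frac1{u_{k-1}^-}-1\Big)\ge\frac{z_-}{D_k}, \tag{16}$$

$$\frac{1+u_k^+}{a_k}+\frac{\rho_k}{a_{k-1}}\Big(\frac1{u_{k-1}^+}+1\Big)\le\frac{z_+}{D_k}. \tag{17}$$

*Proof.* Since $c_{k-2}/c_k\to1$, we may assume that $k$ is so large that
$$|l_{k-2}|,\ |l_{k-1}|,\ |l_k|\le\epsilon c_k/16. \tag{18}$$
By (15), $1-l_k=a_kv_k^T(Av_k+w_k)$. Therefore $a_k\|v_k\|^2$ lies between two positive constants. Using (15) again,
$$a_k\|v_k\|^2=O(1),\qquad \|h_k\|^2/a_k=O(1/c_k),\qquad \|h_{k+1}\|^2/a_k=O(1/c_k). \tag{19}$$

Fix $z\in\{z_-,z_+\}$ and put $U=(A-zI)^{-1}$. This matrix is positive definite for $z_-$ and negative definite for $z_+$, and $AU=I+zU$. With $e_k=(1+l_k)/2$, define
$$R_k=h_k^TUh_k,\qquad V_k=z\,v_k^TAUv_k,\qquad Y_k=\frac{h_k^TUh_{k+1}}{a_k}+1-e_k,$$
$$P_k=z\,h_k^TUv_k+e_k,\qquad S_k=z\,h_{k+1}^TUv_k+e_k,\qquad W_k=S_k^2-R_{k+1}V_k .$$
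We divide the argument into four parts.

*(a) The line search step.* Take the inner product of the second relation in (15) with $Uh_k/a_k$, $Uh_{k+1}/a_k$ and $zUv_k$ in turn. By (19), the terms containing $w_k$ are negligible. Hence
$$P_k\approx\frac{R_k}{a_k}-Y_k,\qquad S_k\approx Y_k-\frac{R_{k+1}}{a_k},\qquad a_kV_k\approx P_k-S_k. \tag{20}$$
All terms in (20) are $O(1/c_k)$. Substituting (20) and expanding therefore gives
$$W_k\approx Y_k^2-\frac{R_kR_{k+1}}{a_k^2}\approx P_k^2-R_kV_k. \tag{21}$$

*(b) The direction update.* Put $\xi_k=zR_k/D_k$ and $\omega_k=e_k-\rho_ke_{k-1}$. By (9),
$$P_k=\xi_k+\rho_kS_{k-1}+\omega_k. \tag{22}$$
We also have
$$h_k^TAUv_{k-1}=l_{k-1}+S_{k-1}-e_{k-1},\qquad \frac{h_k^TAUh_k}{D_k}=1-\rho_kl_{k-1}+\xi_k.$$
Expanding $V_k$ by (9) thus gives
$$R_kV_k=\rho_k^2R_kV_{k-1}+\xi_k(2\rho_kS_{k-1}+1-\rho_k+\xi_k).$$
Subtract this from the square of (22). Using (21) and $2\omega_k=1-\rho_k+l_k-\rho_kl_{k-1}$, we get
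$$W_k\approx\rho_k^2W_{k-1}+2\rho_k\omega_kS_{k-1}+\omega_k^2+\xi_k(l_k-\rho_kl_{k-1}). \tag{23}$$

*(c) Positivity of $W_k$.* If $z=z_-$, then $zAU\succeq z^2U\succ0$, and the Cauchy–Schwarz inequality gives
$$R_{k+1}V_k\ge(z\,h_{k+1}^TUv_k)^2=(S_k-e_k)^2.$$
If $z=z_+$, then $-zAU\succeq-A^2U\succ0$, and in the same way
$$R_{k+1}V_k\ge(h_{k+1}^TUAv_k)^2=(S_k-(1-e_k))^2.$$
Let $d_k=e_k$ in the first case and $d_k=1-e_k$ in the second. Then $d_k>0$ and $W_k\le S_k^2-(S_k-d_k)^2$, so
$$2S_k\ge W_k/d_k+d_k. \tag{24}$$

The distance from $z$ to $[m,L]$ is $\epsilon z$. Hence $|\xi_k|\le\|h_k\|^2/(\epsilon D_k)\le17/(16\epsilon)$ by (9) and (18). Put $B_k=\rho_kd_{k-1}+\omega_k$. From (18) and $\rho_k\le1-c_k$,
$$\omega_k\ge\frac{7c_k}{16},\quad \Big|d_{k-1}-\frac12\Big|\le\frac{c_k}{32},\quad \Big|B_k-\frac12\Big|\le\frac{3c_k}{32},\quad |\xi_k(l_k-\rho_kl_{k-1})|\le\frac{17c_k}{128}.$$
Inserting (24), at index $k-1$, into (23) gives
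$$W_k\ge\frac{\rho_kB_k}{d_{k-1}}W_{k-1}+\omega_kB_k-\frac{17c_k}{128}-o(c_k).$$
Since $\frac7{16}\cdot\frac{13}{32}-\frac{17}{128}=\frac{23}{512}>\frac1{32}$, for large $k$ we have
$$W_k\ge\frac{\rho_kB_k}{d_{k-1}}W_{k-1}+\frac{c_k}{32},\qquad 0<\frac{\rho_kB_k}{d_{k-1}}\le\frac{(1-c_k)(16+3c_k)}{16-c_k}\le1.$$
As long as $W_{k-1}<0$, this gives $W_k\ge W_{k-1}+c_k/32$. Because $\sum c_k=\infty$, the sequence reaches a nonnegative value. At all later indices, $W_k\ge c_k/32$.

*(d) Conclusion.* By (c) and (21), $Y_k^2\ge R_kR_{k+1}/a_k^2$ for large $k$. By the Cauchy–Schwarz inequality, the right side is at least $(Y_k-(1-e_k))^2$. Since $1-e_k>0$, this forces $Y_k>0$. Writing $u_k=\sqrt{R_{k+1}/R_k}$, we obtain
$$Y_k\ge\frac{|R_k|u_k}{a_k},\qquad Y_{k-1}\ge\frac{|R_k|}{u_{k-1}a_{k-1}}. \tag{25}$$
Now substitute (20) into (22). The term $\omega_k\ge7c_k/16$ absorbs the negligible errors, so for large $k$,
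$$\frac{R_k}{a_k}-Y_k-\rho_k\Big(Y_{k-1}-\frac{R_k}{a_{k-1}}\Big)\ge\frac{zR_k}{D_k}.$$
Apply (25) and divide by $|R_k|$. For $z=z_-$ we have $R_k>0$ and obtain (16). For $z=z_+$ we have $R_k<0$ and obtain (17). ∎

We can now prove the main result.

**Theorem 3.2:** Let H 3.1–H 3.3 hold and let $\{x_k\}$ be generated by Algorithm MH($\gamma$). Put $\kappa=L/m$ and $\mathcal R=\limsup\|x_k-x^*\|^{1/k}$.

(i) If $\gamma=0$ and $l_k\to0$, then
$$\mathcal R\le r(\kappa,\mu_2).$$

(ii) If $\gamma=0$ and $\tau=\limsup|l_k|<c/16$, then
$$\mathcal R\le r\Big(\kappa\,\frac{c+16\tau}{c-16\tau},\ \frac{\mu_2+\mu_1\tau}{1-\mu_1}\Big).$$

(iii) If $0<\gamma<1$ and $l_k=o(k^{-\gamma})$, then
$$\mathcal R\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The same bounds hold for $\limsup\|h_k\|^{1/k}$.

*Proof.* In the three cases, respectively, put
$$(\epsilon_0,\rho_*)=\Big(0,\frac1{\mu_2}\Big),\qquad\Big(\frac{16\tau}c,\frac{1-\mu_1}{\mu_2+\mu_1\tau}\Big),\qquad(0,1).$$
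Fix $\epsilon\in(\epsilon_0,1)$ and apply Lemma 3.2. Define
$$\lambda=\frac{z_+}{z_++z_-},\qquad\eta=2\lambda-1\in(0,1),\qquad N_k=\|h_k\|_-^{\lambda}\|h_k\|_+^{1-\lambda},\qquad\zeta_k=\frac{N_{k+1}}{N_k}.$$
The ratio $N_k/\|h_k\|$ lies between two positive constants.

Subtract $1-\lambda$ times (17) from $\lambda$ times (16). The right sides cancel, leaving
$$\frac{\eta-\lambda u_k^--(1-\lambda)u_k^+}{a_k}\ge\frac{\rho_k}{a_{k-1}}\Big(\frac\lambda{u_{k-1}^-}+\frac{1-\lambda}{u_{k-1}^+}-\eta\Big).$$
The weighted arithmetic–geometric mean inequality, applied on both sides, gives
$$\frac{\eta-\zeta_k}{a_k}\ge\frac{\rho_k}{a_{k-1}}\Big(\frac1{\zeta_{k-1}}-\eta\Big) \tag{26}$$
for large $k$. Since $N_k\to0$, there are arbitrarily large $k_0$ with $\zeta_{k_0}<1$. Fix such a $k_0$ beyond which (11) and (26) hold. By induction, (26) gives $0<\zeta_k<\eta$ for all $k>k_0$.

For $0<\zeta<\eta$ and $k\ge k_0$, put
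$$\Phi(\zeta)=\frac{\eta-\zeta}{\zeta(1-\eta\zeta)},\qquad\Psi_k=\frac{N_k^2}{a_k}\zeta_k(1-\eta\zeta_k)>0.$$
By (19), $\Psi_k=O(1/c_k)$. Multiplying (26) by $N_k^2$ gives
$$\Phi(\zeta_k)\Psi_k\ge\rho_k\Psi_{k-1}\qquad(k>k_0). \tag{27}$$

Let $\hat r=r(z_+/z_-,1/\rho_*)$. Equation (6) can be rewritten as $\eta-\hat r=\rho_*\hat r(1-\eta\hat r)$. Hence $0<\hat r<\eta$ and $\Phi(\hat r)=\rho_*$. The first two derivatives of $\ln\Phi$ with respect to $\ln\zeta$ are
$$-1-\frac{\zeta}{\eta-\zeta}+\frac{\eta\zeta}{1-\eta\zeta}<-1,\qquad-\frac{\eta\zeta}{(\eta-\zeta)^2}+\frac{\eta\zeta}{(1-\eta\zeta)^2}<0,$$
where we used $0<\eta-\zeta<1-\eta\zeta$. Write the first derivative at $\hat r$ as $-1/s$, with $0<s<1$. A concave function lies below its tangent, so
$$\zeta\,\Phi(\zeta)^s\le\hat r\rho_*^s\qquad(0<\zeta<\eta). \tag{28}$$

Set $q_k=\zeta_k(\Phi(\zeta_k)/\rho_{k+1})^s$. By (27),
$$\zeta_k\le q_k\Big(\frac{\rho_{k+1}\Psi_k}{\rho_k\Psi_{k-1}}\Big)^s,\qquad\text{and so}\qquad\frac{N_{K+1}}{N_{k_0+1}}\le\Big(\frac{\rho_{K+1}\Psi_K}{\rho_{k_0+1}\Psi_{k_0}}\Big)^s\prod_{k=k_0+1}^Kq_k.$$
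The factor before the product grows at most polynomially in $K$. Therefore
$$\limsup\|h_k\|^{1/k}\le\limsup q_k.$$

We claim that $\limsup q_k\le\hat r$. In case (ii), (11) gives $\liminf\rho_k\ge\rho_*$, and the claim follows from (28). In cases (i) and (iii), $l_k\to0$, and it suffices to consider subsequences along which $\zeta_k$ converges.

- If the limit is positive, then $\|h_{k+1}\|/\|h_k\|$ stays away from zero. By (11), $\theta_{k+1}\to1$ and $\rho_{k+1}\to\rho_*$, so (28) applies.
- If the limit is zero, then $q_k=O(\zeta_k^{1-s})\to0$, because (11) keeps $\rho_{k+1}$ away from zero.

This proves the claim. Letting $\epsilon\downarrow\epsilon_0$ in $z_+/z_-=\kappa(1+\epsilon)/(1-\epsilon)$ gives the three bounds for $\limsup\|h_k\|^{1/k}$.

Finally, (19) gives $\|x_{k+1}-x_k\|=a_k\|v_k\|=O(1/\|v_k\|)=O(\|h_k\|)$. Summing the tails transfers the bounds to $\mathcal R$. ∎

**Remark 3.1:** The accuracy conditions are compatible with the MWWP search. By Lemma 3.1, the function $a\mapsto f(x_k-av_k)$ has second derivative $(1+o(1))v_k^TAv_k$, uniformly for $0\le a\le2/(v_k^TAv_k)$. Its derivative at zero is $-1$. Its first local minimizer $a$ therefore decreases $f$ by $(\frac12+o(1))a$. Since $\delta<\frac12$ and $\delta_1<\sigma$, this step satisfies (4) and (5) for large $k$. Under H 3.1–H 3.3, a search that takes this step whenever it is admissible thus has $l_k=0$ for all large $k$.

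**Remark 3.2:** Part (ii) gives a rate of accelerated order with a fixed tolerance. Take $\mu_2=1+\kappa^{-1/2}$, $\mu_1\le\frac12\kappa^{-1/2}$ and $\tau\le c/32$. The two arguments of $r$ in (ii) are then at most $3\kappa$ and $1+4\kappa^{-1/2}$. By (6), the number $y=(1-r)\sqrt\kappa$ satisfies $y(y+4)\ge\frac13$. Hence $\mathcal R\le1-1/(13\sqrt\kappa)$.

## IV. Examples and numerical values

The following examples show that Theorem 3.2(i) is sharp and that it needs $\mu_2>1$. With $\mu_2=1$ and exact steps, (3) reduces to the FR and DY formulas, and the second example realizes Powell's observation [11].

**Theorem 4.1:** Let $\gamma=0$ and let $\delta,\delta_1,\sigma,\mu_1$ be any admissible parameters. In each case below there are $f\in C^\infty(R^2)$ with Lipschitz gradient and a run with exact steps satisfying (4), (5) and H 3.1–H 3.3, such that $\nabla^2f(x^*)$ has condition number $\kappa$ and $\|x_k-x^*\|^{1/k}\to r$.

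(i) $\mu_2>1$ and $\kappa>1$ are arbitrary, and $r=r(\kappa,\mu_2)$.

(ii) Formula (3) is used with $\mu_2=1$, $\kappa=1$, and $r\in(0,1)$ is arbitrary.

*Proof.* Put $\rho=1/\mu_2$. We first find a positive definite matrix $A$, vectors $g_k,v_k$ and numbers $a_k>0$ such that $\|g_k\|=r^k$ and
$$g_k^Tv_k=1,\quad g_{k+1}^Tv_k=0,\quad g_k-g_{k+1}=a_kAv_k,\quad v_{k+1}=\frac{g_{k+1}}{\|g_{k+1}\|^2}+\rho v_k. \tag{29}$$

(i) Take $A=\operatorname{diag}(1,\kappa)$, $p_\pm=\sqrt{(1\pm\rho r)/2}$ and
$$g_k=r^k\big(p_-,(-1)^kp_+\big),\quad v_k=\frac{r^{-k}}2\Big(\frac1{p_-},\frac{(-1)^k}{p_+}\Big),\quad a_k=r^{2k}(1-r)(1-\rho r).$$
Substitution verifies (29). The second coordinate of the third relation is exactly (6).

(ii) Take $A=I$, identify $R^2$ with the complex plane, and put $T=r/\sqrt{1-r^2}$. Let
$$g_k=\Big(\frac T{T+i}\Big)^k,\qquad v_k=(1+iT)\frac{g_k}{|g_k|^2},\qquad a_k=\frac1{|v_k|^2}.$$
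Then $g_k-g_{k+1}=a_kv_k$ and $v_k=iTg_{k+1}/|g_{k+1}|^2$, which give (29).

In both cases let $Q(x)=\frac12x^TAx$ and $x_k=A^{-1}g_k$. By (29),
$$x_{k+1}=x_k-a_kv_k,\qquad Q(x_k)-Q(x_{k+1})=a_k/2.$$
It remains to make the first direction a negative gradient. Choose a smooth function $\chi$ that equals $1$ near $x_1$ and has compact support in $\{Q>Q(x_2)\}$. Define
$$f(x)=Q(x)-\chi(x)\Big(g_1-\frac{v_1}{\|v_1\|^2}\Big)^T(x-x_1).$$
Then $f$ is bounded below and has Lipschitz gradient. It equals $Q$ near $x^*=0$ and near each $x_k$ with $k\ge2$. Moreover, $f(x_1)=Q(x_1)$ and $h_1/\|h_1\|^2=v_1$, as the initialization requires.

With exact steps we have $\theta_k=1$, $D_k=\|h_k\|^2$ and $\rho_k=\rho$. By (9) and (29), the algorithm therefore generates the vectors $v_k$ above. Condition (4) holds because each decrease is $a_k/2>\delta a_k$. Condition (5) holds because $l_k=0$ and $\delta_1<\sigma$. Finally, $\|x_k\|^{1/k}\to r$. ∎

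The worst-case factor is thus discontinuous at $\mu_2=1$. It tends to the Chebyshev factor as $\mu_2\downarrow1$, while at $\mu_2=1$ no bound below $1$ holds even for $\kappa=1$.

For fixed $\mu_2>1$ and $\kappa\to\infty$, equation (6) gives
$$1-r(\kappa,\mu_2)\sim\frac{\mu_2+1}{\mu_2-1}\cdot\frac2\kappa,$$
compared with $2/\kappa$ for steepest descent. For the value $\mu_2=1.1$ used in [3], the limiting gain is a factor of $21$. Table I lists values computed from (6); they are not experimental measurements.

**TABLE I: Convergence factors for exact steps**

| $\kappa$ | Steepest descent | MH, $\mu_2=1.1$ | Chebyshev |
|---|---|---|---|
| $10$ | 0.8182 | 0.5438 | 0.5195 |
| $10^2$ | 0.9802 | 0.8533 | 0.8182 |
| $10^3$ | 0.9980 | 0.9689 | 0.9387 |
| $10^4$ | 0.9998 | 0.9960 | 0.9802 |
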